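\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\Dc}{\Delta_{\mathrm{comp},D}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\eps}{\epsilon}

\title{The exact low-degree threshold for clustering in moderate dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ points drawn from a mixture of $2K$ isotropic Gaussians in dimension $d\geq K$, whose means have norm $\Delta$ and are pairwise orthogonal or opposite. Carpentier and Verzelen proved that polynomials of degree $2D$ fail to cluster when $\Delta^2\leq (4D)^{-c}(Kn^{-1/4}\wedge\sqrt K)$, where $c$ is a large constant and $D$ is at most a small power of $K$. We identify the exact threshold, including its dependence on the degree and its leading constant:
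\[
\Delta^4=\frac{eK}{2D}\,\max_{z>0}\ z^2\exp\Big[-\frac{n}{K^2D}\Big(\cosh z-1-\frac{z^2}{2}\Big)\Big].
\]
For $n\gg K^2D$, this reads $\Delta^2\sim(3e)^{1/4}K/(nD)^{1/4}$. When $n\geq K^{2-o(1)}D$, we prove that degree-$2D$ polynomials are asymptotically useless below this value, for $D$ up to $K^{1-\eps}$. A version with non-sharp constants holds for every $n$ and for degrees up to order $K$. Conversely, for $d=K$, $n\geq K^2\vee K^{2-o(1)}D$, $\log K\ll D\leq K^{2/3-\eps}$ and $\Delta^2\geq K^\eps$, an explicit polynomial has vanishing relative error above the threshold.
\end{abstract}

\section{Introduction}

Mixtures of isotropic Gaussians are the usual benchmark for comparing what can be clustered in principle with what can be clustered efficiently \cite{LL22,EGV24,EGV25,CV26a}.

\paragraph{Set-up.} We observe independent vectors $Y_1,\dots,Y_n\in\mathbb R^d$. Each of them is Gaussian with identity covariance, and its mean is the center of the group it belongs to. The groups are balanced and their number is of order $K$. The question is how large the minimal distance $\Delta_*$ between centers must be for a given class of procedures to beat a random guess. Here, the class consists of the polynomials of a prescribed degree.

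\subsection{State of the art}

\paragraph{High-dimensional regime.} Even, Giraud and Verzelen \cite{EGV24,EGV25} showed that polynomials of logarithmic degree fail when $\Delta_*^2$ is below $\sqrt d\wedge\sqrt{dK^2/n}$ by a polylogarithmic factor. Spectral and distance-based methods attain this rate when $n\leq dK$.

\paragraph{Moderate-dimensional regime.} For $d\geq K$, Carpentier and Verzelen \cite{CV26a} introduced a prior with orthogonal means of norm $\Delta$, under which second moments are uninformative. Their main result \cite[Theorem 1]{CV26a} states that, for $c$ and $D$ large enough,
\begin{equation}\label{eq:old}
\frac{n^{1/4}\Delta^2}{K}\vee\frac{\Delta^2}{\sqrt K}\vee\frac1{K^{1/4}}\leq(4D)^{-c}
\quad\Longrightarrow\quad
\Corr^2_{\leq 2D}\leq\frac1{K^2}\Big(1+24\Big(\frac8D\Big)^{c/16}\Big),
\end{equation}
where $\Corr_{\leq 2D}$ is defined in Section~\ref{sec:LD}. Their proof takes $c\geq48$. For $d=K$, they also give an estimator that succeeds a polylogarithmic factor above $1\vee Kn^{-1/4}$.

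\paragraph{More groups than dimensions.} The same authors then treated $K>d$, with centers built from codes \cite{CV26b} and with Gaussian centers \cite{CV26c}. These lower bounds concern other priors, and they also lose a large power of $D$.

\subsection{Open problems and our contribution}

\paragraph{Open problems.} Degree $D$ is commonly read as a proxy for running time $n^{\tilde O(D)}$. The bound \eqref{eq:old} is silent for $D\geq K^{1/192}$, and it loses a factor $D^{48}$ below that. Two questions remain.
\begin{enumerate}
\item How much separation can be traded for degree?
\item For a given degree, is there a sharp transition, and where is it?
\end{enumerate}

\paragraph{Main contribution.} We answer both questions for the prior of \cite{CV26a}. Set
\begin{equation}\label{eq:thr}
\nu:=\frac n{K^2},\quad \psi(z):=\cosh z-1-\frac{z^2}2,\quad
\Lambda_D(z):=\frac{eK}{2D}\,z^2e^{-\nu\psi(z)/D},\quad \Dc^4:=\max_{z>0}\Lambda_D(z).
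\end{equation}
The maximum is reached at the positive root $z_*$ of $\nu z\psi'(z)=2D$. Hence
\[
\Dc^2\sim(3e)^{1/4}\frac{K}{(nD)^{1/4}}\ \text{ if } n\gg K^2D,\qquad
\Dc^2\sim\sqrt{\frac{eK}{2D}}\,\log\frac{K^2D}{n}\ \text{ if } n\ll K^2D .
\]
Theorem~\ref{thm:LB} is a lower bound that contains \eqref{eq:old}. It replaces $(4D)^{-c}$ by $D^{-1/4}$ in the first term and by $D^{-1/2}$ in the second, and it allows $D$ of order $K$. For $n\geq K^{2-o(1)}D$ and $D\leq K^{1-\eps}$, it holds all the way up to $\Dc$. Theorem~\ref{thm:UB} shows that this value cannot be increased by any constant factor, for degrees up to $K^{2/3-\eps}$.

\subsection{Low-degree polynomial framework}\label{sec:LD}

For a real functional $x$ of the hidden variables, let
\[
\MMSE_{\leq D}:=\inf_{\deg f\leq D}\E[(f(Y)-x)^2],\qquad
\Corr_{\leq D}:=\sup_{\deg f\leq D}\frac{\E[xf(Y)]}{\E[f(Y)^2]^{1/2}} .
\]
Then $\MMSE_{\leq D}=\E[x^2]-\Corr^2_{\leq D}$. We use the following result of Schramm and Wein \cite[Theorem 2.2]{SW22}. If $Y=X+Z$, where $Z$ is standard Gaussian and independent of the bounded pair $(x,X)$, then
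\begin{equation}\label{eq:SW}
\Corr^2_{\leq D}\leq\sum_{|\alpha|\leq D}\frac{\kappa_\alpha^2}{\alpha!},
\qquad\text{where}\qquad
\sum_\alpha\kappa_\alpha\frac{t^\alpha}{\alpha!}=\frac{\E[xe^{\langle t,X\rangle}]}{\E[e^{\langle t,X\rangle}]} .
\end{equation}
The proof of \eqref{eq:old} relies instead on an almost orthonormal basis. We show that \eqref{eq:SW} gives the exact threshold, provided that the quotient is expanded with care.

\subsection{Further related literature}

\paragraph{Tensor PCA.} Trade-offs between signal and degree are known in tensor PCA, for detection \cite{KWB19}, for estimation \cite{KMW24,FS26}, and on the algorithmic side \cite{WEM19,Li25,KX25}. Our exponent $D^{-1/4}$ agrees with the order-four case. The idea of summing over many non-isomorphic regular graphs appears in \cite{KMW24,Li25}. Sharp constants for low-degree estimation in other models were obtained in \cite{SW25,FS26}.

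\paragraph{Tools.} The observation that nodes of degree two carry no information comes from \cite{CV26a}. Expander templates attached to the first two observations are used in \cite{CV26c}. We also borrow the path expansion of Haar integrals from Collins and Matsumoto \cite{CM17}, and the recursion for polymer models from Gruber and Kunz \cite{GK71}. Both are rederived below.

\subsection{Organization of the manuscript}

The results are stated in Section~\ref{sec:main}. Sections~\ref{sec:ovLB} and~\ref{sec:ovUB} reduce each of them to one proposition, and Section~\ref{sec:disc} lists what remains open. The proofs occupy Sections~\ref{sec:cum}--\ref{sec:UB} and the appendix.

\section{Model and main results}\label{sec:main}

\paragraph{Gaussian mixture model with orthogonal means.} The model is that of \cite{CV26a}. Let $d\geq K$, let $(u_1,\dots,u_K)$ be a uniformly random orthonormal family in $\mathbb R^d$, and put $\mu_k=\Delta u_k$. With independent uniform labels $k^*(i)\in[K]$, uniform signs $b_i$ and standard Gaussian vectors $Z_i$, we observe
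\[
Y_i=X_i+Z_i,\qquad X_i=b_i\mu_{k^*(i)},\qquad i=1,\dots,n .
\]
There are $2K$ groups and $\Delta_*=\sqrt2\Delta$. The target is $x=\mathbf 1\{k^*(1)=k^*(2)\}$. Constants achieve $\Corr^2_{\leq0}=1/K^2$, while perfect estimation corresponds to $\Corr^2=1/K$.

\paragraph{Low-degree lower bound.}

\begin{theorem}\label{thm:LB}
For every $\eps\in(0,1)$ there is $C=C(\eps)$ such that the following holds for all $n\geq2$, $d\geq K$, $D\geq1$ and $z>0$. If
\[
CDe^{Cz}\leq K\qquad\text{and}\qquad\theta:=\frac{\Delta^4}{\Lambda_D(z)}\leq1-\eps,
\]
then
\[
\Corr^2_{\leq2D}\leq\frac1{K^2}\Big(1+\frac{Ce^{Cz}\,\theta}{\sqrt D}\Big).
\]
\end{theorem}

The right-hand side is at most $K^{-2}+K^{-1}D^{-3/2}$, so that $\MMSE_{\leq2D}=(1-o(1))\MMSE_{\leq0}$ as $D\to\infty$. Three choices of $z$ are of interest. Below, $\gamma>0$ is fixed and $K$ is large.
\begin{itemize}
\item[(a)] If $n\geq K^{2-o(1)}D$ and $D\leq K^{1-\gamma}$, then $z_*=o(\log K)$ is admissible. Polynomials fail as soon as $\Delta^4\leq(1-\eps)\Dc^4$.
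\item[(b)] The value $z=1\wedge(D/\nu)^{1/4}$ gives $\Lambda_D(z)\geq (K^2/\sqrt{nD})\wedge(K/D)$. Hence, for every $n$ and every $D\leq cK$, with $c$ a numerical constant, we have $\Corr^2_{\leq2D}\leq K^{-2}(1+O(\theta/\sqrt D))$ when
\[
\Delta^2\leq\frac12\Big(\frac K{(nD)^{1/4}}\wedge\sqrt{\frac KD}\Big).
\]
The hypothesis of \eqref{eq:old} forces $\theta\leq D(4D)^{-2c}$, so \eqref{eq:old} follows.
\item[(c)] If $n\leq K^{2-\gamma}D$ and $D\leq K^{1-\gamma}$, take for $z$ a small multiple of $\log K$. Polynomials fail for $\Delta^2\leq c_\gamma\sqrt{K/D}\,\log K$. For $D\asymp\log K$, this is the order $\sqrt{K\log K}$ at which pairwise inner products reveal the groups in dimension $K$.
\end{itemize}

\paragraph{Matching upper bound.}

\begin{theorem}\label{thm:UB}
Fix $\eps\in(0,1/2)$ and let $d=K\to\infty$. Assume that
\begin{equation}\label{eq:range}
n\geq K^2\vee K^{2-o(1)}D,\qquad \log K\ll D\leq K^{2/3-\eps}.
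\end{equation}
If $\Delta^4\geq(1+\eps)\Dc^4$ and $\Delta^2\geq K^\eps$, then the polynomial $\hat x$ defined in \eqref{eq:xhat} has degree at most $2D$ and satisfies $\E[(\hat x-x)^2]=o(1/K)$.
\end{theorem}

When $nD\leq K^{4-\gamma}$, the condition $\Delta^2\geq K^\eps$ is automatic for small $\eps$. Under \eqref{eq:range}, the transition is then all-or-nothing:
\[
\frac{\MMSE_{\leq2D}}{\MMSE_{\leq0}}\longrightarrow
\begin{cases}1&\text{if }\limsup\Delta/\Dc<1,\\ 0&\text{if }\liminf\Delta/\Dc>1.\end{cases}
\]
For $\log K\ll D\leq K^{o(1)}$, this covers every sample size $dK\leq n\leq K^{4-\gamma}$.

\section{Proof overview for the lower bound}\label{sec:ovLB}

\subsection{Invariance properties and pairings}

It is enough to treat $d=K$. Indeed, let $Y'$ be the coordinates of the data in a uniformly random orthonormal basis of the span of the means. Then $(x,Y')$ follows the $K$-dimensional model. For any polynomial $f$, the function $\E[f(Y)|x,Y']$ is a polynomial in $Y'$ alone. Its degree and its risk are at most those of $f$. From now on $d=K$, and we write
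\[
\rho:=\Delta^4/K,\qquad T_k:=\sum_{r=1}^Ku_r^{\otimes k}.
\]

Consider $2j$ half-edges, each attached to a node. A \emph{pairing} $\pi$ is a perfect matching of the half-edges. It defines a multigraph on the nodes, and a pair inside a node is a \emph{loop}. Let $\I_\pi\in(\mathbb R^K)^{\otimes2j}$ be the indicator of the multi-indices that are constant on each pair. Classically, the $\I_\pi$ span the tensors invariant under the orthogonal group, and they are linearly independent when $j\leq K$. Moreover,
\begin{equation}\label{eq:gram}
\sum_{\pi'}\langle\I_\pi,\I_{\pi'}\rangle=K(K+2)\cdots(K+2j-2).
\end{equation}
The number of pairings satisfies $(2j/e)^j\leq(2j-1)!!\leq\sqrt2(2j/e)^j$. Thus, if the half-edges are split into $\ell$ parts of sizes $2j_1,\dots,2j_\ell$, a uniform pairing satisfies
\begin{equation}\label{eq:closed}
\mathbb P[\text{no pair joins two parts}]\leq2^{\ell/2}\prod_{r}(j_r/j)^{j_r}.
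\end{equation}

\subsection{The generating series}

For $t_1,\dots,t_n\in\mathbb R^K$, put $s_{ii'}:=\frac{\Delta^2}K\langle t_i,t_{i'}\rangle$. We refer to the indices $i\in[n]$ as \emph{rows}. Up to degree $K$ in $s$, an invariant power series in $t$ is written in a unique way in the variables $(s_{ii'})_{i\leq i'}$. We never use higher degrees. Define
\[
\Big\|\sum_Ga_Gs^G\Big\|^2:=\sum_Ga_G^2\prod_{i\leq i'}G_{ii'}!\prod_i2^{G_{ii}} .
\]
Suppose that $F$ has degree $d_i$ in $t_i$ for each $i$, with $\sum_id_i=2j$, and let $\bd!=\prod_id_i!$. Give $d_i$ half-edges to row $i$, and let $s^\pi$ be the monomial of the multigraph of $\pi$. A multigraph $G$ arises from $\bd!/(\prod G_{ii'}!\prod2^{G_{ii}})$ pairings. Hence, with coefficients $c(\pi)$ that only depend on the multigraph,
\begin{equation}\label{eq:coef}
F=\frac1{\bd!}\sum_\pi c(\pi)s^\pi,\qquad\|F\|^2=\frac1{\bd!}\sum_\pi c(\pi)^2 .
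\end{equation}
Writing $F=\sum_\alpha f_\alpha t^\alpha/\alpha!$, we get from \eqref{eq:gram} that
\[
\sum_\alpha\frac{f_\alpha^2}{\alpha!}=\frac{(\Delta^2/K)^{2j}}{\bd!}\Big\|\sum_\pi c(\pi)\I_\pi\Big\|_2^2\leq[\rho(1+2j/K)]^j\|F\|^2 .
\]
Let $R:=K\,\E[xe^{\langle t,X\rangle}]/\E[e^{\langle t,X\rangle}]$, and let $R_m$ be its part of degree $m$ in $s$. Then \eqref{eq:SW} yields
\begin{equation}\label{eq:reduc}
K^2\Corr^2_{\leq2D}\leq1+\sum_{m=1}^D[\rho(1+2m/K)]^m\|R_m\|^2 .
\end{equation}

\begin{proposition}\label{prop:LB}
For every $\eps\in(0,1/2)$ there is $C=C(\eps)$ such that, whenever $m\geq1$, $z>0$ and $Cme^{Cz}\leq K$,
\[
\|R_m\|^2\leq Ce^{Cz}\Big(\frac{2(1+\eps)m}{ez^2}\Big)^me^{\nu\psi(z)} .
\]
\end{proposition}

\paragraph{Proof idea.} Given the means, the rows are independent, and their moments of order at most three are deterministic. Each row involved in $R$, apart from the first two, therefore has an even degree at least four. This produces the function $\psi$. The factor $(2m/e)^m$ counts the pairings. Two effects could destroy the constant: the dependence between orthogonal means, and the division in the definition of $R$. Sections~\ref{sec:cum} and~\ref{sec:LB} show that each of them changes the exponential rate by an arbitrarily small amount.

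\section{Proof overview for the upper bound}\label{sec:ovUB}

We work under the assumptions of Theorem~\ref{thm:UB}. Put $z=z_*$, $\delta=1+z$ and $\eps'=\eps/100$.

\subsection{Construction of the templates}

By definition of $z_*$, the sum of $k\nu z^k/k!$ over even $k\geq4$ equals $2D$. By Poisson concentration, there is $L=L(\eps)$ such that the terms with $\delta/L\leq k\leq L\delta$ make up a fraction at least $1-\eps'$ of this sum, whatever $z$ is. For each such even $k\geq 4$, create
\[
v_k:=\lfloor(1-\eps')\nu z^k/k!\rfloor
\]
nodes of degree $k$. Number these nodes $1,\dots,v$, and call $d_1,\dots,d_v$ their degrees. Add a node $0$ of degree $2h$, where $h$ is the smallest even integer with $h\geq2/\eps$. Let $2m$ be the total number of half-edges. By \eqref{eq:range}, $\delta=O(\log D)$ and $\delta=o(\log K)$. Rounding loses $O(\delta^2)$ half-edges, so that for large $K$
\begin{equation}\label{eq:sizes}
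(1-3\eps')D\leq m-h\leq m\leq D,\qquad v\geq\nu\psi(z)-2\eps'D,\qquad v\asymp m/\delta .
\end{equation}

Given $A\subset[v]$, the half-edges of $A\cup\{0\}$ are called \emph{exposed}, and the nodes of $[v]\setminus A$ are called \emph{hidden}. A pairing $\pi$ splits the exposed half-edges into \emph{blocks}. A block is either a pair of $\pi$ made of two exposed half-edges, or the nonempty set of exposed half-edges paired with one connected component of hidden nodes.

We call $\pi$ \emph{good} if it has the following properties, where $c_0>0$ is a small numerical constant.
\begin{itemize}
\item[(G1)] Any set of nodes with $2b\leq m$ half-edges has at least $2c_0b$ of them paired outside the set.
\item[(G2)] If $|A|\leq v^{1/30}$, there are at most $1+5|A|/4$ blocks.
\item[(G3)] At most $v^{1/60}$ cycles, including loops and double edges, have length at most $1+L^2/c_0$.
\end{itemize}

\begin{lemma}\label{lem:good}
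A uniform pairing is good with probability tending to one.
\end{lemma}

\subsection{Moment bound and estimator}

Let $H_k$ be the Hermite tensor of order $k$, so that $\E[H_k(Y_i)|X_i]=X_i^{\otimes k}$. Put $\xi_i^{(k)}:=\Delta^{-k}H_k(Y_i)$. For even $k$, we have $\E[K\xi_i^{(k)}|\mu]=T_k$.

Given a good $\pi$ and an injection $\iota:[v]\to\{3,\dots,n\}$, place $K\xi^{(d_i)}_{\iota(i)}$ on each node $i\in[v]$ and contract along $\pi$. The half-edges of node $0$ are left as free indices, so the result is a tensor of order $2h$. Let $\widehat T$ be its average over all good $\pi$ and all $\iota$. We define
\begin{equation}\label{eq:xhat}
\hat x:=\big\langle\widehat T,\ \xi_1^{(h)}\otimes\xi_2^{(h)}\big\rangle .
\end{equation}
This is a polynomial of degree $2m\leq2D$.

\begin{proposition}\label{prop:UB}
Under the assumptions of Theorem~\ref{thm:UB}, $\E\|\widehat T-T_{2h}\|_2^2=o(K)$.
\end{proposition}

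Expansion makes the terms of the variance negligible, except those in which nearly all nodes contribute pure noise. The latter decay exponentially once $\Delta$ exceeds $\Dc$.

\section{Discussions}\label{sec:disc}

\paragraph{Range of the results.} We prove no matching upper bound when $n<K^2$, when $K^2D/n$ is polynomially large, when $D\geq K^{2/3}$, or when $\Delta$ is subpolynomial in $K$. Theorem~\ref{thm:LB} holds for all $d\geq K$, but for $d$ much larger than $K$ the spectral barrier of \cite{EGV25} can be higher.

\paragraph{Running time.} Both theorems are statements on polynomials. Direct evaluation of $\hat x$ takes time $n^{O(D)}$, and we do not claim that it can be done in polynomial time. We also do not address the conjecture of \cite{CV26a} on arbitrary means.

\section{Control of the Haar cumulants}\label{sec:cum}

Introduce the random power series
\[
g_i:=\frac{e^{-s_{ii}/2}}K\sum_k\cosh\langle\mu_k,t_i\rangle,\qquad
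g_{12}:=\frac{e^{-(s_{11}+s_{22})/2}}K\sum_k\cosh\langle\mu_k,t_1\rangle\cosh\langle\mu_k,t_2\rangle .
\]
As $T_2=I_K$, the series $g_i-1$ and $g_{12}-1$ start at degree four in $t$. With $\kappa$ denoting joint cumulants with respect to the means, let
\[
w(\Gamma):=\kappa(g_i-1:i\in\Gamma)\ \text{ for }\Gamma\neq\emptyset,\qquad
w_0(\Gamma):=\kappa\big(g_{12},(g_i)_{i\in\Gamma\setminus\{1,2\}}\big)\ \text{ for }\Gamma\supset\{1,2\}.
\]
Every row of $\Gamma$ has an even degree at least four in every monomial of these series. The only exceptions are rows $1$ and $2$ in $w_0$, whose degrees are only known to be even.

\begin{lemma}\label{lem:cum}
For every $\eps>0$ there is $C=C(\eps)$ such that the following holds. Let $F$ be the part of multi-degree $\bd$ of $K^{|\Gamma|-1}w(\Gamma)$ or of $K^{|\Gamma|-2}w_0(\Gamma)$, where $\sum d_i=2j$ and $1\leq j\leq K/C$. Then
\[
\|F\|^2\leq\frac C{\bd!}\Big(\frac{2(1+\eps)j}e\Big)^j .
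\]
The sum of the monomials of $F$ that contain some $s_{ii}$ satisfies the same bound multiplied by $(j/K)^2$.
\end{lemma}

\begin{proof}
The nodes are the rows of $\Gamma$, except that rows $1$ and $2$ form a single node in the case of $w_0$. Order the half-edges arbitrarily.

\emph{Step 1: walks.} Give a label $k_a\in[K]$ to each half-edge $a$, and write $\E\bigotimes_au_{k_a}=\sum_\pi W(\pi)\I_\pi$. Let $\{a,a'\}\in\pi$. For another half-edge $b$ with partner $b'$, the \emph{switch} $\pi^b$ replaces $\{a,a'\},\{b,b'\}$ by $\{a,b\},\{a',b'\}$. Contract the indices $a$ and $a'$ and identify coefficients. This gives
\[
KW(\pi)+\sum_bW(\pi^b)=\mathbf 1\{k_a=k_{a'}\}\,W(\pi\setminus\{a,a'\}).
\]
We iterate this identity, which converges because $2j\leq K$. The result is a sum over \emph{walks}. At each step, a walk takes the smallest unfrozen half-edge $a$. It either freezes the pair of $a$, or switches it with another unfrozen pair. It ends at a pairing $\sigma$ whose pairs are all frozen. Let $|\omega|$ be the number of switches of a walk $\omega$, and let $\cc(\sigma)$ be the number of components of the multigraph of $\sigma$. Summing over the labels that are constant on nodes, we obtain
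\[
\E\bigotimes_{\text{nodes}}T_{\deg}=K^{-j}\sum_\pi\I_\pi\sum_{\omega\text{ from }\pi}(-K)^{-|\omega|}K^{\cc(\sigma)} .
\]
This holds for all even degrees, including $0$ and $2$.

Call a walk \emph{connected} if the pairs that appear at some time connect all the nodes. Any walk splits into connected walks on the parts of a partition of the nodes. Their interleaving is fixed by the order of the half-edges, and the weights multiply. By the moment-cumulant formula, the joint cumulant of the tensors $T_{\deg}$ is the same sum restricted to connected walks.

Multiplication by $\prod_ie^{-s_{ii}/2}$ changes the coefficient $c(\pi)$ of \eqref{eq:coef} into $\sum_{\pi'}(-1)^{|\pi'|}c(\pi\setminus\pi')$. Here $\pi'$ ranges over the sets of pairs of $\pi$ that each lie inside a row. Walks from $\pi\setminus\pi'$ correspond to walks from $\pi$ that never switch a pair of $\pi'$. By inclusion-exclusion, the coefficients of $F$ are
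\[
c(\pi)=\sum_\omega(-1)^{|\omega|}K^{\cc(\sigma)-1-|\omega|},
\]
where $\omega$ runs over the connected walks from $\pi$ that switch every pair of $\pi$ lying inside a row.

\emph{Step 2: the power of $K$.} Run a connected walk backwards from $\sigma$, and keep all the pairs met so far. Undoing a switch merges at most two components. It merges none if one of the two restored pairs is a loop. Hence $|\omega|\geq\cc(\sigma)-1$, with strict inequality if $s^\pi$ contains some $s_{ii}$. Let $B:=Mj\leq K$, where $M=M(\eps)$ is a large constant. Then
\[
|c(\pi)|\leq\Omega(\pi):=\sum_{\omega\text{ connected, from }\pi}B^{\cc(\sigma)-1-|\omega|},
\]
and $|c(\pi)|\leq(B/K)\Omega(\pi)$ if $s^\pi$ contains some $s_{ii}$. It remains to prove $\E_\pi\Omega(\pi)^2\leq C(1+\eps)^j$ for a uniform $\pi$. We may assume that all nodes have degree at least four, since otherwise $F=0$.

\emph{Step 3: the mean square.} Set aside one component of $\sigma$ with the most half-edges. Let $\tau(\sigma)$ be the number of other components with exactly four half-edges. By the Cauchy--Schwarz inequality,
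\[
\Omega(\pi)^2\leq\Big(\sum_\omega B^{-|\omega|}j^{\tau(\sigma)/2}\Big)\Big(\sum_\omega B^{-|\omega|}j^{-\tau(\sigma)/2}B^{2(\cc(\sigma)-1)}\Big).
\]

A component counted by $\tau$ is a node of degree four with two loops. Since the walk is connected, some switch has created a loop at this node. A switch creates at most two loops, so at least $\tau/2$ switches create a loop at a node of degree four. At each step there are at most $2j$ switches, and at most $6$ of them are of this kind. Giving an extra weight $j$ to the latter, we bound the first factor by $(1-8/M)^{-j}$.

Given $\sigma$, the order in which pairs are frozen is known, and each switch can be undone in at most $2j$ ways. Hence the sum of $B^{-|\omega|}$ over all walks that end at $\sigma$ is at most $(1-2/M)^{-j}$. Therefore, with $\sigma$ uniform,
\[
\E_\pi\Omega(\pi)^2\leq(1-8/M)^{-2j}\,\E_\sigma\big[j^{-\tau(\sigma)/2}B^{2(\cc(\sigma)-1)}\big].
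\]

We bound the last expectation by summing \eqref{eq:closed} over the partitions of the nodes. A part with $2j_r$ half-edges has $n_r\leq\lfloor j_r/2\rfloor$ nodes. For fixed $(j_r)$, the sum of $\prod_r(j_r/j)^{n_r}$ over the assignments of nodes to parts is at most one. A factor at most $(j_r/j)^{\lceil j_r/2\rceil}$ is left for each part, and $2\leq j_r\leq j/2$ for all parts but the largest. The expectation is thus at most
\[
\sqrt2\sum_{k\geq0}\frac1{k!}\Big(\sqrt2B^2\Big[\frac2{j^{3/2}}+\sum_{3\leq i\leq j/2}\Big(\frac ij\Big)^{\lceil i/2\rceil}\Big]\Big)^k\leq\sqrt2\,e^{O(M^2\sqrt j)},
\]
because the inner sum is at most $j^{-2}\sum_ii^22^{2-i/2}$. Choosing $M$ such that $(1-8/M)^{-2}\leq1+\eps/2$ completes the proof.
\end{proof}

\section{Proof of the low-degree lower bound}\label{sec:LB}

We need a product inequality, of a type that is familiar for Wick products.

\begin{lemma}\label{lem:prod}
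Let $F_0,\dots,F_r$ be polynomials in $s$. For each variable $s_{ii'}$ that occurs in $F_l$, choose $p_{ii',l}>0$, in such a way that $\sum_lp_{ii',l}\leq1$. Then
\[
\Big\|\prod_lF_l\Big\|\leq\prod_l\big\|F_l\big(s_{ii'}/\sqrt{p_{ii',l}}\big)\big\| .
\]
\end{lemma}

\begin{proof}
The coefficient of $s^G$ in the product is $a_G=\sum\prod_la_{l,G_l}$, where the sum is over $G_0+\dots+G_r=G$. The multinomial weights $G!\prod_l(p_l^{G_l}/G_l!)$ sum to at most one. By Cauchy--Schwarz, $G!\,a_G^2\leq\sum\prod_lG_l!\,a_{l,G_l}^2p_l^{-G_l}$. Multiply by $\prod_i2^{G_{ii}}$ and sum over $G$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:LB}}

In this proof, $C$ denotes constants that depend on $\eps$ only.

\paragraph{Step 1: expansion of the quotient.} For $A\subset[n]$, let $U(A):=\E[\prod_{i\notin A}g_i]/\E[\prod_{i\in[n]}g_i]$. The rows are independent given the means, so $R=\E[g_{12}\prod_{i\geq3}g_i]/\E[\prod_ig_i]$. In the moment-cumulant formula, isolate the part that contains a given factor. This gives, for $i\in A$,
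\[
R=\sum_{\Gamma_0\supset\{1,2\}}w_0(\Gamma_0)U(\Gamma_0),\qquad
U(A)=U(A\setminus\{i\})-\sum_{\Gamma:\,\Gamma\cap A=\{i\}}w(\Gamma)U(A\cup\Gamma).
\]
We start from $A=\Gamma_0$ and iterate the second identity with $i=\min A$. Each step either removes $i$ from $A$, or adds to $A$ a set $\Gamma$, whose \emph{root} is $i$. The process stops at $U(\emptyset)=1$. Calling such a sequence of steps a \emph{history}, we get
\begin{equation}\label{eq:hist}
R=\sum_{\text{histories}}(-1)^rw_0(\Gamma_0)w(\Gamma_1)\cdots w(\Gamma_r).
\end{equation}
Only finitely many histories contribute to each degree.

Fix $V\subset\{3,\dots,n\}$. Let $R_{m,V}$ collect the monomials of $R_m$ whose rows outside $\{1,2\}$ are exactly those of $V$, so that $\|R_m\|^2=\sum_V\|R_{m,V}\|^2$. This polynomial arises from histories with $\bigcup_l\Gamma_l=V\cup\{1,2\}$, in which the factors are taken with degrees $m_0+\dots+m_r=m$. Here $m_l\geq1$ for $l\geq1$. Put $q_l:=m_l/m$.

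A row of $V$ is \emph{new} in the first $\Gamma_l$ that contains it. Let $n_l$ be the number of new rows of $\Gamma_l$. A root is never new. For $l\geq1$, a row of $\Gamma_l$ that is neither new nor the root is \emph{revisited}.

A history has $\sum_l|\Gamma_l|$ steps. This number is at most $m+2$, because rows have degree at least four. The history is determined by three pieces of data: the positions of the $r$ additions, the map that sends each row of $V$ to the index $l$ where it is new, and the sets of revisited rows.

\paragraph{Step 2: norm of one term.} When $l\geq1$ and $\Gamma_l$ has no revisited row, we split the $l$-th factor in two. The \emph{plain} part is made of the monomials without any $s_{ii}$, and the \emph{looped} part is the rest. A nonzero plain factor has $n_l\geq1$, and each of its variables involves a new row.

We apply Lemma~\ref{lem:prod} with $p_{ii',l}=\sqrt{p_{i,l}p_{i',l}}$, where
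\[
p_{i,l}=\begin{cases}1-\eps&\text{if $i$ is new in $\Gamma_l$ or the $l$-th factor is plain},\\ \eps q_l&\text{otherwise}.\end{cases}
\]
(If $m_0=0$, the first factor equals $1$ and is ignored.) These weights are admissible. Indeed, the first $\Gamma_l$ that contains both $i$ and $i'$ gives weight at most $1-\eps$ to $s_{ii'}$. Any later factor in which $s_{ii'}$ occurs is not plain, and gives it weight $\eps q_l$.

Let $\Theta:=\frac{1+\eps}{1-\eps}\cdot\frac{2m}{ez^2}$. When $\sum_id_i=2m_l$, we have
\[
\Big(\frac{2(1+\eps)m_l}e\Big)^{m_l}=\Theta^{m_l}\prod_i\big(z\sqrt{(1-\eps)q_l}\big)^{d_i},
\]
and the rescaling multiplies the squared norm by $\prod_ip_{i,l}^{-d_i/2}$. Summing the bound of Lemma~\ref{lem:cum} over $\bd$, we find that the rescaled $l$-th factor, for $l\geq1$, has norm at most
\begin{equation}\label{eq:factor}
C\,\Theta^{m_l/2}K^{-(|\Gamma_l|-1)}\prod_{i\in\Gamma_l}\psi\Big(z\sqrt{(1-\eps)q_l/p_{i,l}}\Big)^{1/2}.
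\end{equation}
For $l=0$, the exponent is $|\Gamma_0|-2$, and $\cosh$ replaces $\psi$ for rows $1$ and $2$.

Put $\alpha:=\psi(z)^{1/2}$ and $\beta:=e^{z/(2\sqrt\eps)}\geq\alpha$. Since $\psi(z\sqrt q)\leq q^2\psi(z)$ for $q\leq1$, a row of weight $1-\eps$ contributes at most $q_l\alpha$ to the product in \eqref{eq:factor}. Any other row contributes at most $\beta$.

We can do better for a plain factor with $q_l\leq1/9$. The ratio $\psi(z/3)^2/\psi(z)$ is bounded on $(0,\infty)$. Hence the root and one new row together contribute
\[
\psi(z\sqrt{q_l})\leq81q_l^2\psi(z/3)\leq Cq_l^2\alpha .
\]

Altogether, the rescaled $l$-th factor has norm at most $\Theta^{m_l/2}(\alpha q_l/K)^{n_l}\chi_l$. Here $\chi_0=C\beta^2$ and, for $l\geq1$,
\[
\chi_l=\begin{cases}
Cq_l\,\beta^{\mathbf 1\{q_l>1/9\}}&\text{for a plain factor},\\
C\beta m/K&\text{for a looped factor},\\
C\beta(\beta/K)^k&\text{if there are $k\geq1$ revisited rows}.
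\end{cases}
\]
The second line uses the last assertion of Lemma~\ref{lem:cum}.

\paragraph{Step 3: summation.} Fix $r$, the positions of the additions, the degrees $m_l$ and the new rows. At most $m+2$ rows can be revisited. The assumption $Cme^{Cz}\leq K$ makes $\beta^2m/K$ as small as we wish. Summing $\chi_l$ over the three cases and over the revisited sets therefore gives at most $(Cq_l+\eps^2)\beta^{\mathbf 1\{q_l>1/9\}}$.

At most eight indices satisfy $q_l>1/9$. Since $\sum_lq_l\leq1$, we also have
\[
\prod_{l=1}^r(Cq_l+\eps^2)\leq\eps^{2r}e^{C/\eps^2}.
\]
Next, the sum of $\prod_lq_l^{n_l}$ over all maps from $V$ to $\{0,\dots,r\}$ equals one. Finally, there are at most $\binom{m+2}r$ choices for the positions, and at most as many for the degrees. By the triangle inequality in \eqref{eq:hist},
\[
\|R_{m,V}\|\leq C\beta^{10}\Theta^{m/2}\Big(\frac\alpha K\Big)^{|V|}\sum_r\binom{m+2}r^2\eps^{2r}
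\leq C\beta^{10}\Theta^{m/2}\Big(\frac\alpha K\Big)^{|V|}(1+\eps)^{2m+4}.
\]
We square this bound and use $\sum_V(\alpha/K)^{2|V|}\leq e^{\nu\psi(z)}$. The proposition follows after dividing $\eps$ by a numerical constant.\qed

\subsection{Proof of Theorem~\ref{thm:LB}}

For $m\leq D$, we apply Proposition~\ref{prop:LB} with $\eps/4$ and $z_m:=z(m/D)^{1/4}$. Then $\psi(z_m)\leq(m/D)\psi(z)$, so that
\[
\frac{2\rho m}{ez_m^2}\,e^{\nu\psi(z_m)/m}\leq\theta\sqrt{m/D}.
\]
We may assume that $2D/K\leq\eps/4$. The $m$-th term of \eqref{eq:reduc} is then at most
\[
Ce^{Cz}\Big[(1+\eps/4)^2\theta\sqrt{m/D}\Big]^m\leq\frac{2Ce^{Cz}\theta}{\sqrt D}\,\sqrt m\,(1-\eps/4)^{m-1}.
\]
Summing over $m$ proves the theorem.\qed

\section{Proof of the upper bound}\label{sec:UB}

The construction is equivariant under rotations, so we take $(u_k)$ to be the canonical basis. Given $X_i$, the terms of
\[
H_k(Y_i)=\sum_l\binom kl\mathrm{Sym}\big(X_i^{\otimes l}\otimes H_{k-l}(Z_i)\big)
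\]
are orthogonal. Thus, for any symmetric tensor $S$ of order $k$,
\begin{equation}\label{eq:herm}
\E\langle S,\xi_i^{(k)}\rangle^2=\sum_{\bc\in[K]^k}S_\bc^2\Big[\frac{k!}{\Delta^{2k}}+\frac1K\sum_{l=1}^k\binom kl^2\frac{(k-l)!}{\Delta^{2(k-l)}}\mathbf 1\{c_1=\dots=c_l\}\Big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:UB}}

Let $\tilde x:=\langle T_{2h},\xi_1^{(h)}\otimes\xi_2^{(h)}\rangle$. As $\Delta^{2h}\geq K^2$, \eqref{eq:herm} shows that the second-moment operator of $\xi_i^{(h)}$ has norm $O(1/K)$. By independence and Proposition~\ref{prop:UB},
\[
\E(\hat x-\tilde x)^2=O(K^{-2})\,\E\|\widehat T-T_{2h}\|_2^2=o(1/K).
\]
Next, $\tilde x=\sum_k\phi(Y_{1k})\phi(Y_{2k})$, where $\phi$ is $\Delta^{-h}$ times the Hermite polynomial of degree $h$. The variable $\phi(Y_{ik})$ has mean $1$ and variance $O(\Delta^{-2})$ if $k=k^*(i)$. Otherwise it has mean $0$ and variance $O(K^{-2})$. These variables are independent given the labels and the signs. So $\tilde x$ has conditional mean $x$ and conditional variance $O(x\Delta^{-2}+K^{-2})$. Hence $\E(\tilde x-x)^2=o(1/K)$.\qed

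\subsection{Proof of Proposition~\ref{prop:UB}}

Let $\eta>0$ be a small constant, chosen in Step 4. We write $(v)_j$ for the falling factorial.

\paragraph{Step 1: expression of the variance.} For $A\subset[v]$, let $j=|A|$, let $j_k$ be the number of its nodes of degree $k$, and let $2J$ be the number of exposed half-edges. Note that $J\asymp\delta j$ when $j\geq1$. A coloring $\bc$ of the exposed half-edges is \emph{compatible} with $\pi$ if it is constant on blocks. Equivalently, it extends to a coloring of all half-edges that is constant on pairs and on hidden nodes. Let $N_A(\bc)$ be the fraction of good pairings with which $\bc$ is compatible.

By (G1), good pairings are connected, so the extension is unique. Therefore $N_A$ is the averaged tensor obtained by placing $T_{d_i}$ on each hidden node $i$. By (G2), $N_\emptyset=T_{2h}$.

Define, for $1\leq l\leq k$,
\[
\sigma_{k,0}:=(1+\eta)\frac{K^2k!}{\Delta^{2k}},\qquad
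\sigma_{k,l}:=\frac{2^k}\eta K\binom kl^2\frac{(k-l)!}{\Delta^{2(k-l)}} .
\]
For symmetric tensors $S_k$ of even orders $k\geq4$, we have
\begin{equation}\label{eq:dom}
\mathrm{Var}\Big(\sum_k\langle S_k,K\xi_i^{(k)}\rangle\Big)\leq\sum_k\sum_\bc S_{k,\bc}^2\sum_{l=0}^k\sigma_{k,l}\mathbf 1\{c_1=\dots=c_l\},
\end{equation}
where the indicator equals one for $l=0$. To see this, separate the pure-noise terms from the others by means of $(a+b)^2\leq(1+\eta)a^2+2b^2/\eta$. The pure-noise terms are orthogonal across $k$. For the others, apply Cauchy--Schwarz over $k$ with weights $2^{-k}$, and then \eqref{eq:herm}.

Now write $K\xi^{(k)}=T_k+(K\xi^{(k)}-T_k)$ at each node and expand $\widehat T$. Let $A$ be the set of nodes that receive the centered term. Terms that involve different sets of observations are orthogonal. There are $(n-2)_j/\prod_kj_k!$ ways to choose $j$ observations and to give them degrees with multiplicities $(j_k)$. By symmetry, each such choice has coefficient $\prod_k(v_k)_{j_k}/(n-2)_j$. Also, $(n-2)_j\geq n^j/2$ since $v^2=o(n)$. Applying \eqref{eq:dom} to each observation in turn, we get
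\begin{equation}\label{eq:var}
\frac1K\E\|\widehat T-T_{2h}\|_2^2\leq\frac2K\sum_{A\neq\emptyset}\frac{\prod_k(v_k)_{j_k}}{n^j}\sum_{\bl}\sum_{\bc}N_A(\bc)^2\prod_{i\in A}\sigma_{d_i,l_i}.
\end{equation}
Here $\bl=(l_i)_{i\in A}$ with $0\leq l_i\leq d_i$. When $l_i\geq1$, the first $l_i$ half-edges of node $i$ form a \emph{core}. The last sum is over the $\bc\in[K]^{2J}$ that are constant on each core.

The right-hand side of \eqref{eq:var} does not increase with $\Delta$, so we may take $\Delta^4=(1+\eps)\Dc^4$. As $\nu\psi(z)\leq\nu z\psi'(z)/4=D/2$, we then have $\rho m\asymp z^2$.

\paragraph{Step 2: two combinatorial lemmas.} Let $j_c$ be the number of cores and $\ell$ the number of colors of $\bc$. Define the \emph{excess}
\[
\exc:=\sum_{i\in A}\frac{d_i-l_i}2+j_c-(\ell-1).
\]
The next two lemmas hold for large $K$. They are proved in the appendix.

\begin{lemma}\label{lem:count}
(i) The sum of $N_A(\bc)^2$ over the $\bc\in[K]^{2J}$ with exactly $\ell$ colors is at most $C^JK(KJ/m^2)^{\ell-1}$, where $C$ is a numerical constant.

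(ii) For any integer $M\geq1$, we have $\sum_{\bc\in[M]^{2J}}N_A(\bc)^2\leq4(M+2J)^J/(2J-1)!!$.
\end{lemma}

\begin{lemma}\label{lem:exc}
There is $c=c(\eps)>0$ such that every nonzero term of \eqref{eq:var} satisfies:

(i) $\exc\geq1-h$;

(ii) $\exc\geq j/4$ if $j\leq v^{1/30}$;

(iii) $\exc\geq c\,[\min(j,v-j)+j_c]-v^{1/60}-h$ if $j>v^{1/30}$.
\end{lemma}

We call a term \emph{critical} if $v-j\leq\eta v$ and $j_c\leq\eta v$. By Lemma~\ref{lem:exc}, all other nonzero terms satisfy $\exc\geq c'j$, for some $c'=c'(\eps,\eta)>0$.

\paragraph{Step 3: non-critical terms.} In this step, $C$ may depend on $\eps$ and $\eta$. Let $y:=J/m\in[1/m,1]$ and $Q:=(Ky/m)\vee K^\eps$. Since $m^3\leq K^{2-3\eps}$, we have $(m/K)^2\leq y/Q^2$. In particular, $m/K\leq1/Q$ and $1/K\leq y/Q$.

We now use $v_k\leq\nu z^k/k!$, $\Delta^4\asymp z^2K/m$ and $4\leq k\leq L\delta$. For $l\geq1$, they give
\[
\frac{v_k\sigma_{k,0}}n\leq C^\delta\Big(\frac mK\Big)^{k/2}\leq\frac{C^\delta y}{Q^{k/2}},\qquad
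\frac{v_k\sigma_{k,l}}n\leq\frac{C^\delta}K\,\frac{z^l}{l!}\Big(\frac mK\Big)^{(k-l)/2}\leq\frac{(eC)^\delta y}{Q^{1+(k-l)/2}} .
\]
By Lemma~\ref{lem:count}(i), a triple $(A,\bl,\ell)$ thus contributes at most $C^{\delta j}y^jQ^{-\exc}$ to \eqref{eq:var}. We have $y\leq Cj/v$, and there are at most $(ev/j)^jC^{\delta j}$ triples with $|A|=j$. The non-critical terms therefore add up to at most
\[
\sum_{j\geq1}\big(C^\delta K^{-\eps c'}\big)^j=o(1),
\]
because $\delta=o(\log K)$.

\paragraph{Step 4: critical terms.} In this step, $C$ depends on $\eps$ only, and $o_\eta$ denotes a quantity that tends to zero when $K\to\infty$ and then $\eta\to0$. There are at most $e^{o_\eta D}$ critical pairs $(A,\bl)$. We fix one of them.

Let $K':=\lceil m/\eta\rceil\leq K$, and let $P$ be the sum of $l_i/2-1$ over the cores. Lemma~\ref{lem:exc}(i) says that $\ell+P\leq J$, so that $K^{\ell+P}\leq(K/K')^JK'^{\,\ell+P}$. The value $N_A(\bc)$ only depends on the partition induced by $\bc$. A partition with $\ell\leq m$ classes comes from at most $K^\ell$ colorings by $[K]$, and from at least $K'^{\,\ell}$ colorings by $[K'+m]$. By Lemma~\ref{lem:count}(ii),
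\[
K^P\sum_\bc N_A(\bc)^2\leq4K'^{\,P}\,\frac{K^J(1+3\eta)^J}{(2J-1)!!}.
\]
Moreover, $\sigma_{k,l}/\sigma_{k,0}\leq\eta^{-1}4^k\rho^{l/2}K^{l/2-1}/l!$. Once $K$ is replaced by $K'$, this quantity is at most $(C/\eta)^{C\delta}$, since $\rho K'\leq Cz^2/\eta$. All the cores together thus cost at most $e^{o_\eta D}$. The contribution of $(A,\bl)$ to \eqref{eq:var} is at most
\[
e^{o_\eta D}\,\frac{K^h\prod_k(v_k)_{j_k}(k!)^{j_k}}{\nu^j\rho^{J-h}(2J-1)!!}.
\]

By the multinomial theorem, $\prod_kv_k^{v_k-j_k}/(v_k-j_k)!\leq v^{v-j}/(v-j)!\leq e^{o_\eta D}$. Stirling's formula then gives $\prod_k(v_k)_{j_k}\leq e^{-v+o_\eta D}\prod_kv_k^{j_k}$. As $v_kk!\leq\nu z^k$, the contribution is at most
\[
K^he^{-v+o_\eta D}\Big(\frac{ez^2}{2J\rho}\Big)^{J-h}
\leq K^he^{\nu\psi(z)-v+o_\eta D}\Big(\frac D{(1+\eps)J}\Big)^{J-h},
\]
where we used the definition \eqref{eq:thr} of $\Dc$. By \eqref{eq:sizes}, $\nu\psi(z)-v\leq2\eps'D$, and $J-h\geq(1-4\eps')D$ for small $\eta$. The critical terms therefore add up to at most $K^he^{-\eps D/2+o_\eta D}$. We fix $\eta$ so that this is at most $K^he^{-\eps D/4}$ for large $K$. It tends to zero because $D\gg\log K$.\qed

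\appendix

\section{Technical proofs for the upper bound}

\subsection{Probability of compatibility}

Blocks have even size. Consider therefore a coloring $\bc$ of the exposed half-edges whose classes have sizes $2b_1,\dots,2b_\ell$. We claim that, for a uniform pairing and a numerical constant $C$,
\begin{equation}\label{eq:compat}
\mathbb P[\bc\text{ is compatible}]\leq\sqrt2\sum_{r_0=1}^\ell\prod_{r\neq r_0}(Cb_r/m)^{b_r}.
\end{equation}

A compatible coloring extends to the hidden nodes with the same $\ell$ colors. Suppose that color $r$ receives $n_r$ hidden nodes, with $2a_r\geq4n_r$ half-edges in total, and put $q_r=(b_r+a_r)/m$. By \eqref{eq:closed}, the pairing respects this extension with probability at most $2^{\ell/2}\prod_rq_r^{b_r+a_r}$.

For fixed $(a_r)$, the sum of $\prod_rq_r^{n_r}$ over the extensions is at most one. A factor at most $q_r^{b_r+a_r/2}$ is left for each color. Let $r_0$ maximize $q_r$, and bound its factor by one. The other colors have $q_r\leq1/2$, so their factors are at most
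\[
(b_r/m)^{b_r}(1+a_r/b_r)^{b_r}2^{-a_r/2}\leq(4b_r/m)^{b_r}e^{a_r/4}2^{-a_r/2}.
\]
This is summable in $a_r$, which proves \eqref{eq:compat}.

\subsection{Proof of Lemma~\ref{lem:good}}

\emph{Property (G1).} This is the usual first-moment argument \cite{Bol88}. For $b\leq m/2$, let $\Phi_b:=(m/b)^b(m/(m-b))^{m-b}\geq2^b$, and let $\lambda:=\sqrt{b/(m-b)}\leq1$. A node of degree $k\geq4$ satisfies $1+\lambda^{k/2}\leq(1+\lambda^2)^{k/4}$. So the number of sets of nodes with $2b$ half-edges is at most $\lambda^{-b}(1+\lambda^2)^{m/2}=\Phi_b^{1/2}$.

If such a set violates (G1), then $2b'$ of its half-edges are paired among themselves, where $b'=\lceil(1-c_0)b\rceil$. For small $c_0$, there are at most $2^{b/8}\leq\Phi_b^{1/8}$ choices for them. By \eqref{eq:closed} and the concavity of $b\mapsto\log\Phi_b$, each choice has probability at most $2/\Phi_{b'}\leq2\Phi_b^{-(1-c_0)}$. With $c_0\leq1/8$, (G1) fails with probability at most $2\sum_{1\leq b\leq m/2}(b/m)^{b/4}=o(1)$.

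\emph{Property (G2).} Consider the partitions of the exposed half-edges with one distinguished class and $2b$ half-edges outside it. There are at most $(2J)^{4b}$ of them. By \eqref{eq:compat}, the probability of having at least $k+1$ blocks is at most $\sqrt2\sum_{b\geq k}(CJ^5/m)^b$.

For $j=|A|\leq v^{1/30}$, we have $CJ^5/m\leq v^{-5/6+o(1)}$. Take $k=\lfloor5j/4\rfloor+1\geq(5j+1)/4$. A union bound over $A$ gives
\[
\sum_{j\geq0}v^j\,v^{-(5/6-o(1))(5j+1)/4}=o(1).
\]

\emph{Property (G3).} For bounded $k$, the expected number of cycles of length $k$ is at most $(\sum_{i=0}^v\deg(i)^2/m)^k=O(\delta^k)=v^{o(1)}$. Markov's inequality applies.\qed

\subsection{Proof of Lemma~\ref{lem:count}}

By Lemma~\ref{lem:good}, $N_A(\bc)\leq2\,\mathbb P[\bc\text{ is compatible}]$.

(i) We choose the set of colors in at most $K^\ell/\ell!$ ways, and the sizes $(b_r)$ in at most $2^J$ ways. There are then at most $\prod_r(J/b_r)^{2b_r}$ colorings. We multiply by the square of \eqref{eq:compat}, and use $(J/b_{r_0})^{2b_{r_0}}\leq e^J$ and $J-b_{r_0}\geq\ell-1$. The sum is at most $C^J(K^\ell/\ell!)(J/m)^{2(\ell-1)}$. It remains to note that $1/\ell!\leq e^JJ^{-\ell}$.

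(ii) Group the half-edges of each hidden node into fixed couples. From an exposed half-edge, follow alternately $\pi$ and these couples until another exposed half-edge is reached. This defines a pairing $\bar\pi$ of the exposed half-edges, which is uniform by symmetry. A compatible coloring is constant on the pairs of $\bar\pi$. Hence the sum is at most $4\|\E\,\I_{\bar\pi}\|_2^2$, computed in dimension $M$. We conclude with \eqref{eq:gram}.\qed

\subsection{Proof of Lemma~\ref{lem:exc}}

Let $\pi$ be a good pairing with which $\bc$ is compatible. Call an exposed half-edge \emph{free} if it lies in no core. If color $r$ has $f_r$ free half-edges and $e_r$ cores, then
\begin{equation}\label{eq:excsum}
\exc+h-1=\sum_{r=1}^\ell(f_r/2+e_r-1).
\end{equation}

(i) Color classes have even size, so each term of \eqref{eq:excsum} is nonnegative.

(ii) Let $A'=\{i\in A:l_i<d_i\}$. The nodes of $A\setminus A'$ are monochromatic, so we may regard them as hidden. By connectivity, every color appears on a block associated with $A'$. Hence (G2) gives $\ell-1\leq5|A'|/4$. In the definition of $\exc$, a node of $A'$ brings at least $3/2$, and a node of $A\setminus A'$ brings $1$. Thus $\exc\geq j/4$.

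(iii) By (G1), a hidden component whose block has at most $L\delta$ half-edges contains at most $L^2/c_0$ nodes. Indeed, its complement contains $A$, and is too large to be the small side of such a cut.

A term of \eqref{eq:excsum} is at least $e_r/2$, unless $e_r=1$ and $f_r=0$. In that case, the core contains a whole block. This block is either a loop, or is attached to a small hidden component. Either way, the node of this core lies on a cycle of length at most $1+L^2/c_0$ that has no other exposed node. By (G3),
\begin{equation}\label{eq:b1}
\exc+h+v^{1/60}\geq j_c/2 .
\end{equation}

Let $\partial$ be the number of pairs between an exposed half-edge and a hidden node. By (G1), $\partial\geq c_0(\delta/L)\min(j,v-j)$. Since $\ell$ is at most the number of blocks, $J-\ell$ is at least the sum of $b-1$ over the blocks of hidden components, where $2b$ is the size of the block.

A hidden component with $b=1$ is small. It is not a tree, as all degrees are at least four, so it contains a short cycle. By (G3), there are at most $v^{1/60}$ such components. For the others, $b-1\geq b/2$. Hence $J-\ell\geq\partial/4-v^{1/60}$. As $\exc\geq J-h-\ell-L\delta j_c/2$, we get
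\[
\exc+h+v^{1/60}\geq\delta\Big[\frac{c_0}{4L}\min(j,v-j)-\frac L2j_c\Big].
\]
The left-hand side is nonnegative and $\delta\geq1$, so the factor $\delta$ can be dropped. A convex combination with \eqref{eq:b1} gives (iii).\qed

\end{document}
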